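\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Privacy Games as Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Sheffet and Vadhan showed that an ordinary utility-maximizing agent can be led to use Randomized Response. In their coupon game, agent $B$ asks for a gift that depends on her secret type, and agent $A$ then either guesses the type or opts out. Under explicit conditions on the payments, Randomized Response is $B$'s only equilibrium strategy. Their proof of uniqueness classifies the possible equilibria over all settings of the parameters.

We give a short proof of the full theorem with no case analysis. Since $A$ cannot affect what $B$ gains from the gift, the whole game has the same best responses as a zero-sum game. Hence any one equilibrium strategy of $A$ is a best response to every equilibrium strategy of $B$, and this determines $B$'s strategy through two linear equations.
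\end{abstract}

\section{Introduction}

Randomized Response~\cite{War65} protects a secret bit by flipping it with a fixed probability, and it is a basic example of a differentially private mechanism~\cite{DMNS06}. An agent may choose to use it because her utility function charges her directly for lost privacy. Chen, Sheffet and Vadhan~\cite{CSV14} asked whether she would also use it when her only concern is a payment to someone who might learn her secret. They studied three kinds of payments. Their main result (Theorem~5.1 in~\cite{CSV14}) gives a game in which Randomized Response is the agent's unique Bayesian Nash Equilibrium (BNE) strategy.

Checking that Randomized Response is \emph{an} equilibrium strategy is a short calculation. Most of their proof, which takes about ten pages, goes to excluding the alternatives. It divides the agent's strategy space into regions, segments and isolated points, derives the conditions under which each can carry an equilibrium, and shows that the six resulting conditions are mutually exclusive. This suggests the following question:
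\begin{center}
\emph{Can the one equilibrium we know be used to rule out all others?}
\end{center}
We show that it can.

\paragraph{The model.} We use the \emph{coupon game} of~\cite{CSV14}. Agent $B$ has a secret type $t\in\{0,1\}$, drawn from a public prior $(D_0,D_1)$ with $D_0,D_1>0$. She requests a coupon by sending a signal $\hat t\in\{0,1\}$. The coupon is worth $\rho_t>0$ to her if $\hat t=t$, and nothing otherwise. Agent $A$ sees only the signal, picks an action $\tilde t$, and collects a payment $P(\tilde t,t)$ from $B$. Different payment functions $P$ give different games.

\paragraph{Our results and paper organization.} Section~\ref{sec:prelim} fixes the notation. The rest of the paper contains the following.
\begin{enumerate}
\item In Section~\ref{sec:optout} we prove the theorem of Chen, Sheffet and Vadhan, including the uniqueness of both agents' strategies. A single cycle of four inequalities (Lemma~\ref{lem:exchange}) replaces the classification of equilibria, the feasibility conditions and the proof of their mutual exclusion. We use no outside result, not even the minimax theorem.
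\item In Section~\ref{sec:other}, which the main proof does not need, we apply the same lemma twice more. We recover $B$'s strategy in the other five parameter ranges of the opt-out game, and the theorem of~\cite{CSV14} on scoring-rule payments.
\end{enumerate}
Section~\ref{sec:conclusions} concludes.

\subsection{Related Work}

Privacy costs were placed directly in agents' utilities by Ghosh and Roth~\cite{GR11} and by Nissim, Orlandi and Smorodinsky~\cite{NOS12}, among others. Gradwohl and Smorodinsky~\cite{GS14} instead let utilities depend on an observer's beliefs.

The closest work is~\cite{CSV14} itself. The games, the theorems and the equilibrium formulas below are theirs, and our existence step is a condensed form of their indifference calculation. They also use the same two linear systems to finish the uniqueness proof, after their case analysis has shown that both types randomize in every BNE. It is that case analysis which we remove. Our numbering and our comparison of proofs refer to the full arXiv version of their paper; we know of no other proof of the theorem.

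The tool we use is classical. Equilibria of two-player zero-sum games are interchangeable~\cite{vNM44,Nas51}, and our proof of Lemma~\ref{lem:exchange} is the textbook proof of this fact. Games that are strategically equivalent to zero-sum games were studied by Moulin and Vial~\cite{MV78}. Hwang and Rey-Bellet~\cite{HR16} use such an equivalence to obtain uniqueness results, and Dritsoula, Loiseau and Musacchio~\cite{DLM17} use it to solve a game between an attacker and a classifier. Chen, Sheffet and Vadhan remark that their game is zero-sum \emph{after} the signal has been sent. Our contribution is to apply the zero-sum argument to the entire game, including the choice of the signal.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Equilibrium Concept}

A strategy $\sigma_B$ of $B$ is given by the two probabilities $p_t=\Pr[\sigma_B(t)=t]$ of signaling truthfully. A strategy $\sigma_A$ of $A$ assigns to each signal a distribution over actions. We write $u_A$ and $u_B$ for the expected utilities, averaged over the type and over both agents' random choices. Thus $u_A$ is the expected payment, and
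\begin{equation}
\label{eq:utilities}
u_B(\sigma_A,\sigma_B)=D_0\rho_0p_0+D_1\rho_1p_1-u_A(\sigma_A,\sigma_B).
\end{equation}

\begin{definition}
The pair $(\sigma_A,\sigma_B)$ is a \emph{BNE} if $\sigma_A$ maximizes $u_A(\cdot,\sigma_B)$ and $\sigma_B$ maximizes $u_B(\sigma_A,\cdot)$.
\end{definition}

Both types have positive probability, so the condition on $B$ is equivalent to the usual requirement that each type best-responds. The definition does not require $A$ to act optimally on a signal that is never sent.

\subsection{Differential Privacy}

The strategy $\sigma_B$ is \emph{$\epsilon$-differentially private} if $\Pr[\sigma_B(t)=s]\le e^\epsilon\Pr[\sigma_B(1-t)=s]$ for all $s,t\in\{0,1\}$. It is a \emph{Randomized Response} strategy if $p_0=p_1=p$ for some $p\in[\frac12,1)$. In that case it is $\epsilon$-differentially private with $\epsilon=\ln\frac{p}{1-p}$.

\section{The Coupon Game in which $A$ May Opt Out}
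\label{sec:optout}

Here $A$ either accuses $B$ of having some type or opts out. A correct accusation of type $s$ earns her $M_{s,s}$, and a false accusation of type $s$ costs her $M_{s,1-s}$. All four entries of $M$ are positive.\footnote{In~\cite{CSV14} the entries are described as non-negative, but each is used as a denominator. Nothing is lost by assuming positivity. The conditions $b_0,b_1<0$ force $M_{0,1},M_{1,0}>0$, so under~\eqref{eq:balance} the only other possibility is $M_{0,0}=M_{1,1}=0$. There the conclusion fails, because it is a BNE for $B$ to be always truthful and for $A$ to always opt out.}

\paragraph{The benchmark game.} With no signal to go on, accusing $B$ of type $s$ earns
\[ b_s=D_sM_{s,s}-D_{1-s}M_{s,1-s} \]
in expectation. The standing assumption of~\cite{CSV14} is that such blind accusations lose money:
\begin{equation}
\label{eq:benchmark}
b_s<0,\qquad\text{or equivalently}\qquad \theta_s:=\frac{D_sM_{s,s}}{D_{1-s}M_{s,1-s}}<1,\qquad\text{for } s=0,1.
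\end{equation}
Since $\theta_0\theta_1<1$, the quantity $\Delta=M_{0,1}M_{1,0}-M_{0,0}M_{1,1}$ is positive.

\paragraph{The full game.} The stages are as follows.
\begin{enumerate}
\setcounter{enumi}{-1}
\item Nature draws $t$ from $(D_0,D_1)$ and reveals it to $B$.
\item $B$ sends $\hat t$, and gains $\rho_t$ if $\hat t=t$.
\item $A$ sees $\hat t$ and picks $\tilde t\in\{0,1,\bot\}$. Then $B$ pays her $M_{t,t}$ if $\tilde t=t$, pays $-M_{1-t,t}$ if $\tilde t=1-t$, and pays nothing if $\tilde t=\bot$.
\end{enumerate}

\begin{theorem}[Chen, Sheffet and Vadhan]
\label{thm:main}
Assume~\eqref{eq:benchmark} and
\begin{equation}
\label{eq:range}
0<\rho_1M_{1,0}-\rho_0M_{1,1}<\Delta,\qquad 0<\rho_0M_{0,1}-\rho_1M_{0,0}<\Delta.
\end{equation}
Then the game has exactly one BNE $(\sigma_A^*,\sigma_B^*)$, and in it both types of $B$ randomize. If also
\begin{equation}
\label{eq:balance}
D_0^2M_{0,0}M_{1,0}=D_1^2M_{0,1}M_{1,1},
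\end{equation}
then $\sigma_B^*$ is Randomized Response: $\frac12<\Pr[\sigma_B^*(0)=0]=\Pr[\sigma_B^*(1)=1]<1$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}: Finding a BNE}

Let $x_s$ be the probability that $A$ accuses $B$ of type $s$ after signal $s$, and let $z_s$ be the probability that she does so after signal $1-s$. Of the expected earnings $b_s$ from always accusing $B$ of type $s$, the part earned on signal $s$ is
\[ g_s=D_sM_{s,s}\,p_s-D_{1-s}M_{s,1-s}\,(1-p_{1-s}), \]
and the remainder is earned on signal $1-s$. Therefore
\begin{equation}
\label{eq:uA}
u_A=x_0g_0+x_1g_1+z_0(b_0-g_0)+z_1(b_1-g_1).
\end{equation}

\paragraph{$B$'s strategy.} The equations $g_0=g_1=0$ read $\theta_0p_0+p_1=1$ and $p_0+\theta_1p_1=1$. Their unique solution is
\begin{equation}
\label{eq:pstar}
p_0^*=\frac{1-\theta_1}{1-\theta_0\theta_1},\qquad p_1^*=\frac{1-\theta_0}{1-\theta_0\theta_1},
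\end{equation}
which lies in $(0,1)^2$ because $0<\theta_0,\theta_1<1$. Call this strategy $\sigma_B^*$. Against it $u_A=z_0b_0+z_1b_1$, so $A$'s best responses are exactly the strategies with $z_0=z_1=0$.

Condition~\eqref{eq:balance} says that $\theta_0=\theta_1$. When it holds, $p_0^*=p_1^*=1/(1+\theta_0)\in(\frac12,1)$, which is Randomized Response with $\epsilon=\ln(1/\theta_0)$.

\paragraph{$A$'s strategy.} When $z_0=z_1=0$, type $t$ gets $\rho_t-M_{t,t}x_t$ by telling the truth and $M_{1-t,t}x_{1-t}$ by lying. So both types are indifferent exactly when
\begin{equation}
\label{eq:indifferent}
\rho_0=M_{0,0}x_0+M_{1,0}x_1,\qquad \rho_1=M_{0,1}x_0+M_{1,1}x_1.
\end{equation}
The unique solution is
\[ x_0^*=\frac{\rho_1M_{1,0}-\rho_0M_{1,1}}{\Delta},\qquad x_1^*=\frac{\rho_0M_{0,1}-\rho_1M_{0,0}}{\Delta}, \]
and~\eqref{eq:range} says precisely that it lies in $(0,1)^2$. Let $\sigma_A^*$ be the strategy with these values and $z_0=z_1=0$. It is a best response to $\sigma_B^*$, and every strategy of $B$ is a best response to it. Hence $(\sigma_A^*,\sigma_B^*)$ is a BNE.

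\subsection{Proof of Theorem~\ref{thm:main}: Uniqueness}

\begin{lemma}
\label{lem:exchange}
In a coupon game with any bounded payment function, if $(\sigma_A^*,\sigma_B^*)$ and $(\sigma_A,\sigma_B)$ are BNEs, then so are $(\sigma_A^*,\sigma_B)$ and $(\sigma_A,\sigma_B^*)$.
\end{lemma}

\begin{proof}
The coupon terms in~\eqref{eq:utilities} do not depend on $A$'s strategy, so $A$ maximizes $u_A$ exactly when she minimizes $u_B$. Using in turn that $\sigma_B^*$, $\sigma_A$, $\sigma_B$ and $\sigma_A^*$ are best responses in their own equilibria, we get
\[ u_B(\sigma_A^*,\sigma_B^*)\ \ge\ u_B(\sigma_A^*,\sigma_B)\ \ge\ u_B(\sigma_A,\sigma_B)\ \ge\ u_B(\sigma_A,\sigma_B^*)\ \ge\ u_B(\sigma_A^*,\sigma_B^*). \]
So equality holds throughout. The first two equalities say that $\sigma_B$ and $\sigma_A^*$ are best responses to each other. The last two say the same of $\sigma_B^*$ and $\sigma_A$.
\end{proof}

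Now let $(\sigma_A,\sigma_B)$ be any BNE of the opt-out game. By the lemma, $\sigma_A^*$ is a best response to $\sigma_B$. With $g_0,g_1$ evaluated at $\sigma_B$, it follows from~\eqref{eq:uA} that the linear function $x_0g_0+x_1g_1$ attains its maximum over $[0,1]^2$ at the interior point $(x_0^*,x_1^*)$. Hence $g_0=g_1=0$, that is, $\sigma_B=\sigma_B^*$.

Finally, $\sigma_A$ is now a best response to $\sigma_B^*$, so it has $z_0=z_1=0$. Both types randomize against it, so it satisfies~\eqref{eq:indifferent}. Hence $\sigma_A=\sigma_A^*$, which completes the proof of Theorem~\ref{thm:main}.\qed

\section{The Coupon Game with Other Parameters and Payments}
\label{sec:other}

\subsection{The Remaining Coupon Valuations}

The longer proof in~\cite{CSV14} also finds $B$'s strategy when~\eqref{eq:range} fails. Lemma~\ref{lem:exchange} gives this as well. Table~\ref{tab:cases} lists their other five cases, with strict inequalities and with symmetric cases merged.

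\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Condition & $(x_t,x_s)$ & $(p_t,p_s)$\\
\hline
$\rho_t>M_{t,t}+M_{s,t}$ \ and \ $\rho_s>M_{s,s}+M_{t,s}$ & $(1,1)$ & $(1,1)$\\
\hline
$\rho_t<M_{t,t}$ \ and \ $\rho_sM_{t,t}>\rho_tM_{t,s}$ & $\big(\frac{\rho_t}{M_{t,t}},0\big)$ & $(0,1)$\\
\hline
$0<\rho_t-M_{t,t}<M_{s,t}$ \ and \ $\rho_sM_{s,t}-\rho_tM_{s,s}>\Delta$ & $\big(1,\frac{\rho_t-M_{t,t}}{M_{s,t}}\big)$ & $(1-\theta_s,1)$\\
\hline
\end{tabular}
\caption{Equilibria outside the range~\eqref{eq:range}. Here $t\in\{0,1\}$, $s=1-t$ and $z_0=z_1=0$.}
\label{tab:cases}
\end{table}

\begin{proposition}
Assume~\eqref{eq:benchmark}. In each row of Table~\ref{tab:cases}, the listed strategies form a BNE and $B$ has no other BNE strategy. The rows and~\eqref{eq:range} together cover all positive $(\rho_0,\rho_1)$ outside finitely many lines.
\end{proposition}

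\begin{proof}
Substitute the listed $(x_t,x_s)$ into the right-hand sides of~\eqref{eq:indifferent}. In the first row both types strictly prefer the truth. In the other two, type $s$ strictly prefers the truth and type $t$ is indifferent. So $B$ best-responds. At the listed $(p_t,p_s)$, the signs of $(g_t,g_s)$ are $(+,+)$, $(0,-)$ and $(+,0)$ respectively, and the one negative value is $g_s=b_s$. Thus the coefficients of $z_0,z_1$ in~\eqref{eq:uA} are non-positive, and $A$ best-responds too.

By Lemma~\ref{lem:exchange}, any BNE strategy of $B$ forms a BNE with the listed strategy of $A$. The strict preferences force $p_s=1$, and in the first row also $p_t=1$. In the second row $0<x_t<1$ forces $g_t=0$, so $p_t=0$. In the third row $0<x_s<1$ forces $g_s=0$, so $p_t=1-\theta_s$.

For the last claim, \eqref{eq:indifferent} maps $[0,1]^2$ onto a parallelogram in the $(\rho_0,\rho_1)$-plane. It has a vertex at the origin, its edges have positive slopes, and its interior is~\eqref{eq:range}. The last two rows describe the points directly above its two upper edges (for $t=0$) and directly to the right of its two lower edges (for $t=1$). The first row describes the points above and to the right of its top vertex. These regions and their boundaries fill the quadrant.
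\end{proof}

\subsection{Scoring Rule Payments}

Now $A$'s action is a report $r\in[0,1]$, and type $t$ pays her $f_t(r)$. The functions $f_0,f_1:[0,1]\to\mathbb R$ are continuous and form a \emph{symmetric proper scoring rule}. That is, $f_0(r)=f_1(1-r)$, and for each $\mu\in[0,1]$ the function $(1-\mu)f_0+\mu f_1$ has its unique maximum at $\mu$. The following is Theorem~3.1 of~\cite{CSV14}.

\begin{theorem}[Chen, Sheffet and Vadhan]
Let $D_0\ge D_1$ and $\rho_0=\rho_1=\rho$, where $f_1(D_0)-f_1(D_1)<\rho<f_1(1)-f_1(0)$. Then $B$ has a unique BNE strategy, and under it $\Pr[t=0\mid\hat t=0]=\Pr[t=1\mid\hat t=1]$.
\end{theorem}

\begin{proof}
By continuity, some $y\in(D_0,1)$ satisfies $f_1(y)-f_1(1-y)=\rho$. Let $\sigma_A^*$ report $1-y$ on signal $0$ and $y$ on signal $1$. This makes both types indifferent. Since the rule is proper, $\sigma_A^*$ is a best response to $\sigma_B$ exactly when
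\[ \Pr[t=s,\ \hat t=s]=y\Pr[\hat t=s]\qquad\text{for } s=0,1. \]
A joint distribution of $(t,\hat t)$ with this property is determined by $w=\Pr[\hat t=1]$. It agrees with the prior exactly when $D_1=yw+(1-y)(1-w)$. As $1-y<D_1<y$, this equation has a unique solution $w$, and $0<w<1$. So $\sigma_A^*$ is a best response to exactly one strategy $\sigma_B^*$, under which both conditional probabilities equal $y$. The pair $(\sigma_A^*,\sigma_B^*)$ is a BNE, and by Lemma~\ref{lem:exchange} $B$ has no other BNE strategy.
\end{proof}

\section{Conclusions and Future Directions}
\label{sec:conclusions}

Each hypothesis of Theorem~\ref{thm:main} has a clear role in the proof. Condition~\eqref{eq:benchmark} lets $B$ make $A$ indifferent between trusting the signal and opting out. Condition~\eqref{eq:range} lets $A$ make $B$ indifferent by mixing those two responses. Condition~\eqref{eq:balance} makes the two types lie equally often. Uniqueness then follows because the payment is a transfer from $B$ to $A$.

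The proof of Lemma~\ref{lem:exchange} does not depend on the number of types or signals. With more than two types, however, one indifference equation per signal is too few to determine $B$'s strategy. It would be interesting to know which payments single out Randomized Response over a larger set of types.

\begin{thebibliography}{DMNS06}

\bibitem[CSV14]{CSV14}
Y.~Chen, O.~Sheffet and S.~Vadhan.
Privacy games.
Full version, arXiv:1410.1920, 2014.
Conference version in \emph{WINE 2014}, LNCS 8877, pages 371--385.
Journal version in \emph{ACM Transactions on Economics and Computation}, 8(2), Article~9, 2020.

\bibitem[DLM17]{DLM17}
L.~Dritsoula, P.~Loiseau and J.~Musacchio.
A game-theoretic analysis of adversarial classification.
\emph{IEEE Transactions on Information Forensics and Security}, 12(12), 2017. arXiv:1610.04972.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
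Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[GR11]{GR11}
A.~Ghosh and A.~Roth.
Selling privacy at auction.
In \emph{ACM EC}, 2011.

\bibitem[GS14]{GS14}
R.~Gradwohl and R.~Smorodinsky.
Perception games and privacy.
arXiv:1409.1487, 2014.

\bibitem[HR16]{HR16}
S.-H.~Hwang and L.~Rey-Bellet.
Strategic decompositions of normal form games: zero-sum games and potential games.
arXiv:1602.06648, 2016.

\bibitem[MV78]{MV78}
H.~Moulin and J.-P.~Vial.
Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon.
\emph{International Journal of Game Theory}, 7:201--221, 1978.

\bibitem[Nas51]{Nas51}
J.~Nash.
Non-cooperative games.
\emph{Annals of Mathematics}, 54:286--295, 1951.

\bibitem[NOS12]{NOS12}
K.~Nissim, C.~Orlandi and R.~Smorodinsky.
Privacy-aware mechanism design.
In \emph{ACM EC}, 2012.

\bibitem[vNM44]{vNM44}
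J.~von Neumann and O.~Morgenstern.
\emph{Theory of Games and Economic Behavior}.
Princeton University Press, 1944.

\bibitem[War65]{War65}
S.~L.~Warner.
Randomized response: a survey technique for eliminating evasive answer bias.
\emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\end{thebibliography}

\end{document}
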